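# Optimality of the Linear Reward-Penalty Scheme: A Short Proof for All Positive Learning Parameters

Claude

*Autonomous unpublished manuscript*

A stochastic learning automaton draws an action from a probability vector, receives a reward or a penalty, and then revises the vector. A linear reinforcement scheme does this with a reward parameter $a$ and a penalty parameter $b$. Three cases are usually distinguished:

- the reward-inaction scheme $L_{R-I}$, with $b=0$ [Norman68b, Lamberton04];
- the symmetric reward-penalty scheme $L^{=}_{R-P}$, with $a=b$ [Narendra89];
- the reward-penalty scheme with unequal parameters, $L^{\neq}_{R-P}$ [Ünsal97].

The main theorem of [Ünsal97, Chapter 6] concerns the third case. It states that if one action is never penalized and $a>b$, then the expected probability of that action tends to 1, so the automaton is optimal and expedient. The proof forms the difference equations for all the expected probabilities, including their covariance terms. It then estimates a 1-norm and applies two stability theorems for discrete-time systems. The region $a<b$ is left open.

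Convergence can also be approached through Norman's general theory of distance-diminishing learning models [Norman68a], which includes the linear schemes with $a,b>0$. That route rests on the ergodic theory of Markov operators acting on Lipschitz functions. In view of it, we do not claim the qualitative fact of convergence as new.

Our contribution is a proof of a few lines. We follow the single number $p_1^{1/a}$, where $p_1$ is the probability of the optimal action, and use only that a convex function lies above its tangents. No covariances, stability theorems, operator theory or martingale convergence are needed. The argument treats any number of actions, includes the region $a<b$, and gives an explicit geometric rate.

Two ingredients have precedents. Studying a nonlinear function of an action probability whose expectation is monotone goes back at least to [Norman68b]; see also [Oyarzun14]. The exponent appears in [Lamberton04, Corollary 1(a)], for the two-action $L_{R-I}$ scheme. There, an infinite product is estimated to show that an action with initial probability $x$ and reward probability $d$ prevails with probability at least $x^{1/(ad)}$. We are not aware of an earlier use of this power as a Lyapunov function for the reward-penalty scheme.

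Section 1 defines the scheme, and Section 1.1 contains the theorem and its entire proof. Section 1.2 discusses the hypotheses and the original contraction inequality. Section 2 comments on the separate, nonlinear scheme of the same chapter.

## 1 The Linear Scheme: Reward-Penalty with Arbitrary Parameters

The automaton has actions $\alpha_1,\dots,\alpha_r$, with $r\ge2$, and starts from any probability vector $p(0)$. At step $n$, given the past, it chooses $\alpha_i$ with probability $p_i(n)$. The environment then penalizes this choice with probability $c_i$ and rewards it otherwise. If $\alpha_i$ was chosen, the update is as follows, for all $j\ne i$:

$$
\begin{aligned}
\text{reward:}\quad & p_i(n+1)=p_i(n)+a\,(1-p_i(n)), && p_j(n+1)=(1-a)\,p_j(n),\\
\text{penalty:}\quad & p_i(n+1)=(1-b)\,p_i(n), && p_j(n+1)=\frac{b}{r-1}+(1-b)\,p_j(n).
\end{aligned}
\tag{1}
$$

As in [Ünsal97], the environment is *ideal*: there is a single optimal action, and it is never penalized. We call this action $\alpha_1$, so that

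$$
c_1=0,\qquad c:=\min_{j\ne1}c_j>0. \tag{2}
$$

The average penalty $M(n)=\sum_j c_jp_j(n)$ therefore satisfies

$$
c\,(1-p_1(n))\le M(n)\le 1-p_1(n). \tag{3}
$$

The automaton is *optimal* if $E[M(n)]\to\min_j c_j=0$. It is then also *expedient*, since this limit is below the pure-chance penalty $\frac1r\sum_jc_j$.

### 1.1 Proof of Convergence for All Positive Learning Parameters

**Theorem.** *Consider the scheme (1) in the environment (2), with $0<a\le1$ and $0<b\le1$. Put $\delta=c\,\big(b/(r-1)\big)^{1/a}\in(0,1]$. For every initial vector and every $n\ge1$,*

$$
E[1-p_1(n)]\le\big(1-p_1(0)^{1/a}\big)\,(1-a\delta)^n. \tag{4}
$$

*In particular, $E[p_1(n)]\to1$, and the automaton is optimal and expedient. Moreover, $p(n)\to(1,0,\dots,0)$ with probability one.*

**Proof.** Let $m=1/a\ge1$. The convex function $y\mapsto y^m$ lies above its tangents:

$$
y^m\ge t^m+m\,t^{m-1}(y-t)\qquad(y\ge0,\ t>0). \tag{5}
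$$

Condition on the past, and write $x=p_1(n)$. We bound the contributions of two disjoint events to the expectation of $p_1(n+1)^m$.

- *The optimal action is chosen.* This has probability $x$ and gives $p_1(n+1)=x+a(1-x)$. The contribution is at least $x^m$. This is trivial for $x=0$, and otherwise (5) with $t=x$ and $ma=1$ gives
$$x\,\big(x+a(1-x)\big)^m\ge x\,\big(x^m+x^{m-1}(1-x)\big)=x^m .$$
- *Another action is chosen and penalized.* This has probability at least $c(1-x)$ and gives $p_1(n+1)\ge b/(r-1)$. The contribution is at least $\delta(1-x)$.

All other outcomes contribute a nonnegative amount. Hence

$$
E\big[p_1(n+1)^m\mid\text{past}\big]\ge x^m+\delta\,(1-x). \tag{6}
$$

Put $V(n)=1-p_1(n)^m$. By (5) with $t=1$, we have $1-x\ge aV(n)$, so (6) yields

$$
E[V(n+1)]\le(1-a\delta)\,E[V(n)].
$$

Since $1-p_1(n)\le V(n)$, iteration gives (4), and (3) then gives $E[M(n)]\to0$. Finally, by (4) the series $\sum_n(1-p_1(n))$ has finite expectation, so its terms tend to zero with probability one. ∎

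The theorem of [Ünsal97] is the case $a>b$. Its formulation in terms of asymptotic stability is also included. Indeed, the left side of (4) is the 1-norm of $(E[p_2(n)],\dots,E[p_r(n)])$, and the right side is at most $a^{-1}(1-a\delta)^n$ times the initial value of that norm.

### 1.2 Notes on the Contraction Inequality and the Hypotheses

Nothing in this section is needed for the proof above.

**The contraction inequality.** The intermediate claim of [Ünsal97], that the 1-norm decreases at every step when $a>b$, also has a short derivation. Write $x=p_1(n)$ again. If every response were a reward, the conditional mean of $p_1(n+1)$ would be $(1-a)x+ax=x$. A penalty has probability $M(n)$ and never follows $\alpha_1$. It replaces the value $(1-a)x$ by $(1-b)x+b/(r-1)$. Therefore, for all $a,b\in[0,1]$,

$$
E[p_1(n+1)\mid\text{past}]=x+M(n)\Big[(a-b)\,x+\frac b{r-1}\Big]. \tag{7}
$$

This is Equation 6.4 of [Ünsal97] for the optimal action. If $a\ge b>0$, the bracket is at least $b/(r-1)$, and (3) gives

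$$
E[1-p_1(n+1)]\le\Big(1-\frac{bc}{r-1}\Big)\,E[1-p_1(n)]. \tag{8}
$$

Thus the 1-norm contracts by a uniform factor. In this region the rate is at least as good as that in (4), and much better for small $a$.

If instead $a<b\,(r-2)/(r-1)$, the bracket in (7) is negative for $x$ near 1. The 1-norm then increases from some starting points, so no contraction argument in this norm can cover all parameters. Passing to $p_1^{1/a}$ removes this obstacle.

**Necessity of $b>0$ and $c>0$.** These conditions are implicit in [Ünsal97], which treats $b=0$ as the separate scheme $L_{R-I}$ and considers one optimal action. Neither can be dropped.

Let $a>0$, and take $j\ne1$ with $p_j(0)>0$. Suppose either that $c_j=0$, or that $b=0$ and $c_j<1$. Put $s=1/(a(1-c_j))\ge1$ and $z=p_j(n)$. Keeping only the event that $\alpha_j$ is chosen, and using (5) with exponent $s$, we obtain for $z>0$

$$
E[p_j(n+1)^s\mid\text{past}]\ge z\Big[c_jz^s+(1-c_j)\big(z+a(1-z)\big)^s\Big]\ge z\big[z^s+z^{s-1}(1-z)\big]=z^s .
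$$

The resulting inequality is trivial for $z=0$. Hence $E[p_j(n)]\ge E[p_j(n)^s]\ge p_j(0)^s>0$ for all $n$, and $E[p_1(n)]$ cannot tend to 1. For $b=0$ this is the known fallibility of $L_{R-I}$, with the constant of [Lamberton04].

**The remaining cases with $b=0$.** When $b=0$, a probability that starts at zero stays there, so convergence also fails if $p_1(0)=0$. For $a>0$, the only case left is that $p_1(0)>0$ and $c_j=1$ for every $j\ne1$ with $p_j(0)>0$. Then $p_1(n)$ never decreases and $M(n)=1-p_1(n)$. Equation (7) gives

$$E[1-p_1(n)]\le(1-a\,p_1(0))^n\to0.$$

This settles the whole edge $a>b=0$.

**Necessity of $a>0$.** If $a=0$, each step either leaves $p_1$ unchanged or moves it toward $1/(r-1)$. Thus $p_1(n)\le\max\{p_1(0),1/(r-1)\}$, and convergence fails whenever $r\ge3$ and $p_1(0)<1$.

**Noisy and time-varying environments.** The proof of the theorem uses two facts about the environment. The action $\alpha_1$ is never penalized, and every other action, when chosen, is penalized with conditional probability at least $c$. The theorem therefore holds for random or time-varying penalty probabilities with these properties. This includes the noisy ideal environment of [Ünsal97, Section 6.1.2], in which each $c_j$ is replaced by its mean.

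## 2 The Nonlinear Scheme: A Remark on $NL_H$

The same chapter also asserts that a nonlinear scheme, $NL_H$, is absolutely expedient, meaning that $M(n)$ decreases in conditional expectation at every step. This assertion is independent of the theorem above. We do not reprove it, because it fails in some stationary environments.

Let $e_i$ be the unit vector of the chosen action. The scheme moves $p$ to $p+\theta(e_i-p)$ after a reward and to $p-k\theta H_i(e_i-p)$ after a penalty, where

$$
H_i=\min\Big\{1,\ \max\Big\{\frac{p_i}{k\theta(1-p_i)}-\varepsilon,\ 0\Big\}\Big\}
$$

and $\varepsilon>0$ is small. The criterion invoked in [Ünsal97] requires the penalty coefficient to be a function of $p$ alone, whereas $H_i$ also depends on which action was chosen.

For two actions, summing over the four outcomes shows that the expected change in $p_1$ is $p_1p_2(g_1-g_2)$, where $g_i=\theta(1-c_i-kc_iH_i)$. Take $k=1$, $\theta=1/2$, $p=(0.9,\,0.1)$ and $(c_1,c_2)=(0.4,\,0.5)$. Then $H_1=1$ and $H_2\le2/9$, so $g_1=1/10<7/36\le g_2$. The expected value of $p_1$ falls, and that of $M=0.5-0.1\,p_1$ rises.
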